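# Coresets for $k$-Means and $k$-Median Clustering under Adaptive Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coresets for a stream of at most $m$ insertions and deletions of points of $\{1,\dots,\Delta\}^d$. Each update is chosen by an adversary who sees all earlier outputs, but not the memory of the algorithm. Such an adversary defeats every small-space algorithm that reports a subset of the current points. We show that coresets can nevertheless be maintained if they are not required to be subsets.

For a set of distinct points, we maintain with high probability a $(k,\varepsilon)$-coreset with positive weights, for $k$-median or $k$-means, in $k\cdot\mathrm{poly}(d,1/\varepsilon,\log(km\Delta))$ bits. The amortized update time is $\mathrm{poly}(d,1/\varepsilon,\log(km\Delta))$. The main tool is a general method for sampling under adaptive deletions.

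For $k$-median with negative weights permitted, we allow repeated points and reduce the dependence on $\varepsilon$ to $\varepsilon^{-2}$, up to logarithms. Finally, when repeated points are allowed, deterministic algorithms need $k^{\Omega(1/(\varepsilon\log(1/\varepsilon))^2)}$ bits, for small fixed $\varepsilon$, large $k$, and a dimension at most $k$.

## 1 Introduction

The $k$-median problem asks for $k$ centers that minimize the total distance from the input points to their nearest centers. In $k$-means the distances are squared. A *coreset* is a small weighted point set on which every choice of centers has nearly the same price as on the input.

Har-Peled and Mazumdar [HM04] constructed such coresets in low dimension. They maintained them in polylogarithmic space under insertions, and in linear space under insertions and deletions. Their last open problem asks for the minimal assumptions under which deletions can be handled in small space.

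The standard answers assume that the stream is *oblivious*, meaning that it does not depend on the output. This can fail as soon as someone looks at the clustering and then edits the data. There is also a simple reason to suspect that the assumption is necessary, noted in [GJK+26]. If the coreset is a subset of the current points, an *adaptive* adversary can delete the reported points, ask again, and repeat. This extracts the entire input from the memory of the algorithm, which must therefore be of linear size.

We show that only the subset requirement has to be given up.

**Coresets under deletions.** Indyk [Ind04] introduced dynamic geometric streams on the grid $[\Delta]^d$, and Frahling and Sohler [FS05] maintained coresets there in fixed dimension. Static coresets in high dimension were obtained by sampling [Che09, FL11]. Braverman *et al.* [BFL+17] maintained $k$-median coresets under deletions in $k\varepsilon^{-2}\mathrm{poly}(d\log\Delta)$ space. Hu *et al.* [HSYZ18] obtained space nearly linear in $k$ for $k$-means. All these streaming algorithms are analyzed for oblivious streams.

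**Adaptive streams.** Without deletions, random sampling and merge-and-reduce withstand an adaptive adversary [BY20, BHM+21]. Sketch switching [BJWY22] applies when the answer changes only a few times, which is not the case under deletions. Gribelyuk *et al.* [GLW+26] overcame this for the second frequency moment.

The closest work is that of Guo *et al.* [GJK+26], who study $(k,z)$-clustering under adaptive deletions. They report one earlier algorithm in this model, an $O(d\log\Delta)$-approximation for $k$-median that yields no coreset. Because of the attack above, they seek an alternative to coresets. We claim no priority for approximating the optimal clustering in this model, and we do not compare bounds for that task. Our subject is the coreset itself.

**Our results.** Let $m$ be a known bound on the stream length, and let $\delta$ be the failure probability. The notation $O^*(\cdot)$ hides a fixed polynomial in $d$ and $\log(km\Delta/(\varepsilon\delta))$.

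| Problem | Oblivious streams | Adaptive streams (this paper) |
|---|---|---|
| $k$-median, positive weights | $O^*(k\varepsilon^{-2})$ [BFL+17] | $O^*(k\varepsilon^{-3})$, Theorem 5.4 |
| $k$-means, positive weights | $O^*(k\varepsilon^{-O(1)})$ [HSYZ18] | $O^*(k\varepsilon^{-6})$, Theorem 5.4 |
| $k$-median, signed weights | $O^*(k\varepsilon^{-2})$ [BFL+17] | $O^*(k\varepsilon^{-2})$, Theorem 6.1 |

*Table 1: Space for maintaining a coreset under insertions and deletions. Theorem 5.4 assumes distinct points. Theorem 6.1 allows multisets.*

The main result is Theorem 5.4. Its amortized update time is $O^*(\varepsilon^{-O(1)})$, and the coreset is produced in $O^*(k\varepsilon^{-O(1)})$ time. Since the weights are positive, any static algorithm for weighted clustering can be run on it, and the result may be shown to the adversary.

The central idea is to keep a published sample even after its points are deleted. It is still a fair sample of the population from which it was drawn, so it needs replacing only when a noticeable part of that population is gone. We group the points by age, so that each group only shrinks. A few hidden spare samples then last for the life of a group, and a hidden set of "alarm" points tells us when to use the next one.

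This method uses no geometry. It also maintains $\varepsilon$-approximations of an arbitrary finite set system under adaptive deletions (Corollary 3.4).

Theorem 7.1 shows that randomness is essential, at least for multisets: no deterministic algorithm has space polynomial in $k$, $d$, $1/\varepsilon$ and $\log(m\Delta)$.

Section 3 describes the sampler, and Section 4 gives two supporting tools. Section 5 combines them into the coreset. Section 6 treats signed coresets, Section 7 proves the lower bound, and Section 8 lists open problems.

## 2 Preliminaries

Let $z=1$ for $k$-median and $z=2$ for $k$-means. We assume $0<\varepsilon,\delta\le1/2$ and $\Delta\ge2$, and write $\lg=\log_2$. For a weighted set $S$ and a function $f$, let $S(f)=\sum_{p\in S}w(p)f(p)$, and let $|S|$ be the total weight.

**Definition 2.1 (Clustering).** For a finite nonempty $C\subset\mathbb R^d$, let $\mathbf d(p,C)=\min_{c\in C}\|p-c\|_2$ and $\mathrm{price}_C(S)=S(\mathbf d(\cdot,C)^z)$. We write $\mathrm{opt}$ for the minimum of $\mathrm{price}_C(P)$ over sets of at most $k$ centers, where $P$ is the current input.

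**Definition 2.2 (Coreset).** A finite set $S\subset\mathbb R^d$ with positive rational weights is a *$(k,\varepsilon)$-coreset* of $P$ if
$$|\mathrm{price}_C(S)-\mathrm{price}_C(P)|\le\varepsilon\,\mathrm{price}_C(P)$$
for every set $C\subset\mathbb R^d$ of at most $k$ centers. It is a *signed* coreset if negative weights are allowed.

**Definition 2.3 (Adaptive stream).** Initially $P_0=\emptyset$. At each time $t\le m$, the adversary obtains $P_t$ by inserting a point or deleting a point that is present. It may base this choice on all previous outputs. It does not see the memory or the coins of the algorithm. In a *set stream*, only absent points are inserted. In a *multiset stream*, there is no such restriction.

For a nonnegative vector $x$, let $x(F)=\sum_{u\in F}x_u$. Let $\mathrm{tail}_K(x)$ be the sum of all but its $K$ largest entries.

## 3 Sampling under Adaptive Deletions

Consider a set stream over a universe $\mathcal U$ of size $N$. Fix an indexed family $\mathcal B$ of subsets of $\mathcal U$, called *buckets*, and an integer threshold $1\le T\le2m$. A bucket $X$ is *light* at time $t$ if $|P_t\cap X|\le T$, and *overfull* otherwise. We keep an exact counter for each bucket.

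While a bucket is overfull, we regard its contents as frozen. That is, we define
$$F_t=\{(X,p):\ p\in P_{t'}\cap X,\text{ where }t'\le t\text{ is the last time at which }X\text{ was light}\}.$$
Thus $F_t$ records the current contents of every light bucket, and $|F_t|\le\Lambda:=|\mathcal B|\,T$ at all times.

Fix $0<\eta\le1/2$ and a family $\mathcal G$ of at most $e^V$ functions $g:\mathcal B\times\mathcal U\to[-1,1]$. We will publish multisets $Z_t$ of pairs such that, for a fixed sampling rate $\pi$,
$$\Big|\frac1\pi\sum_{Z_t}g-\sum_{F_t}g\Big|\le2\eta\Lambda\qquad\text{for all }t\le m\text{ and all }g\in\mathcal G.\tag{1}$$

### 3.1 The construction

For a sufficiently large constant $c$, set
$$H=\lfloor\lg m\rfloor+1,\quad\lambda=\Big\lceil c\lg\frac{m|\mathcal B|}{\eta\delta}\Big\rceil,\quad s=\frac{3H^2(V+\lambda)}{\eta^2},\quad R=\Big\lceil\frac{12H\lambda}{\eta}\Big\rceil.$$
Let $\pi=\min(1,s/\Lambda)$ and $\alpha=\min(1,H\lambda/(\eta\Lambda))$, each rounded up to a power of two. Then $\alpha\le\pi\le2s/\Lambda$.

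**Tokens and blocks.** Whenever a pair enters $F_t$, a new *token* is born. The token dies when the pair leaves. A pair that returns later is a different token.

We group tokens by birth time, in the manner of Bentley and Saxe [BS80]. A *block* is a time interval $(a2^\ell,(a+1)2^\ell]$ with $0\le\ell<H$. The binary expansion of $t$ partitions $(0,t]$ into at most $H$ blocks, which we call *active* at time $t$. A block that is ever active becomes so at its right endpoint, and stays active for one interval of time. During that interval, the set of living tokens born in it can only shrink.

**Coins and lists.** For each of the $H$ blocks containing its birth time, a token receives $R+1$ *sampling coins* of bias $\pi$ and one *alarm coin* of bias $\alpha$.

At most $2H$ blocks are active or contain the current time. For each such block and each of its $R+2$ coins, we keep a hidden list of the living tokens of the block for which that coin is heads. All other lists are discarded.

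**Publication.** When a block becomes active, we publish its first sampling list. At every later step of its active period in which a token on its alarm list dies, we publish its next sampling list and discard the previous one. Publication takes place after the births and deaths of that step.

A published list is never edited, even when its tokens die. The output $Z_t$ is the union of the currently published lists of the active blocks. As in sketch switching [BJWY22], each spare list is exposed only once.

**Detecting deaths.** A token on a hidden list carries a bit that says whether its point is currently present. When an update to a point of $X$ leaves $X$ light, the tokens of $X$ whose bit is off die.

**Detecting births.** Split the updates to points of $X$ into *batches*, ending a batch at every update that leaves $X$ light. A batch can be very long. However, $X$ is light at both of its ends, so its net effect is a vector $w\in\{0,\pm1\}^{\mathcal U}$ with at most $2T$ nonzero entries. The tokens born at its end are the entries equal to $+1$.

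Let $q=\lceil44s/|\mathcal B|\rceil+\lambda$. At the start of a batch, for each of the $H(R+2)$ kinds of coin, draw a fresh $q$-wise independent function $\chi:\mathcal U\to\{0,1\}$ with the required bias. During the batch, maintain a Reed–Solomon syndrome of the coordinatewise product $\chi w$, over a field of characteristic three.

This is a linear sketch of $O(q\log N)$ bits. Any $q$-sparse vector with entries in $\{0,\pm1\}$ can be recovered from it in $\mathrm{poly}(q,\log N)$ time. At the end of the batch we decode it, add the $+1$ entries to the appropriate list, and discard $\chi$.

The algorithm aborts if a list exceeds $12s$ tokens or a block runs out of sampling lists.

### 3.2 Proof of correctness

In the *ideal process*, all coins are fully independent, decoding never fails, and there is no limit on the number or length of the sampling lists.

**Lemma 3.1.** *The algorithm can be coupled with the ideal process so that, except with probability $O(m|\mathcal B|HR\,2^{-\lambda})$, they agree until the algorithm aborts.*

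*Proof.* Until its batch ends, a function $\chi$ affects only its own syndrome. So we may regard it as drawn at the end of the batch, when $w$ is already determined. Only its values on the support of $w$ are used.

The expected number of ones among these values is at most $2T\pi\le4s/|\mathcal B|\le q/(4e)$. By Lemma A.1, except with probability $2\cdot2^{-q}$, the values agree with fully independent coins and fewer than $q$ of them are ones. In that case decoding succeeds. At most $m|\mathcal B|H(R+2)$ syndromes are decoded, and we couple them one after another. ∎

**Lemma 3.2.** *In the ideal process, except with probability $O(mHR\,2^{-\lambda})$, neither condition for aborting occurs and (1) holds.*

*Proof.* Define the *transcript* to consist of the updates, the published lists, and the alarm coins that have been consulted. An alarm coin is consulted when its token dies after the end of its block, while that block is active.

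The transcript contains everything the adversary sees, and it determines all births and deaths. A coin has no influence on it until the coin's list is published or the coin is consulted. Hence, conditioned on the transcript so far, all unused coins are independent and have their original biases. We apply this four times.

*(a) List lengths.* At any given time, the length of a hidden list is binomial with mean at most $\Lambda\pi\le2s$. It exceeds $12s$ with probability at most $2^{-12s}\le2^{-\lambda}$. This includes the moment at which the list is published.

*(b) Number of publications.* When a block becomes active, the length of its alarm list is binomial with mean at most $\Lambda\alpha\le R/6$. It exceeds $R$ with probability at most $2^{-R}\le 2^{-\lambda}$. Otherwise $R+1$ sampling lists suffice, since the alarm list only shrinks from then on.

*(c) Accuracy at publication.* Let $Q$ be the set of living tokens of a block when one of its lists is published. The transcript before publication determines $Q$, and $|Q|\le\Lambda$. The list $Z$ is therefore an independent sample of $Q$ at rate $\pi$. If $\pi=1$ then $Z=Q$. Otherwise, Bernstein's inequality gives, for each $g\in\mathcal G$,
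$$\Pr\Big[\Big|\frac1\pi\sum_Zg-\sum_Qg\Big|>\frac{\eta\Lambda}H\Big]\le2\exp\Big(-\frac{3\eta^2\Lambda\pi}{8H^2}\Big)\le2e^{-V-\lambda}.$$

*(d) Staleness.* After a publication, order the subsequent deaths in the block by time, breaking ties in a fixed way. Each death consults an unused alarm coin. The probability that the first $\lfloor\eta\Lambda/H\rfloor+1$ of them all occur and show tails is at most $(1-\alpha)^{\eta\Lambda/H}\le e^{-\lambda}$. Outside this event, at most $\eta\Lambda/H$ tokens of $Q$ are dead at any time when $Z$ is part of the output.

There are at most $mH$ publications and $O(mHR)$ pairs of a time and a list. Take a union bound over these and over $\mathcal G$. The living tokens of the active blocks partition $F_t$. By (c) and (d), each of the at most $H$ active blocks contributes an error of at most $2\eta\Lambda/H$. This proves (1). ∎

The lists hold $O(HRs)$ tokens. The syndromes and the functions $\chi$ take $O(|\mathcal B|HRq)$ field elements.

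An update touches $O(HR)$ syndromes and $O(HR)$ list entries for each bucket containing its point. We keep the entries in a search tree, and link the entries of each bucket whose bit is off. The removal of an entry is charged to its creation. For large enough $c$, the two lemmas give the following.

**Theorem 3.3.** *On an adaptive set stream, one can publish multisets $Z_t$ that satisfy (1) with probability at least $1-\delta$, using*
$$(V+|\mathcal B|)\,\eta^{-3}\,\mathrm{poly}(\lambda,\log N)$$
*bits. If every point lies in at most $D$ buckets, and these are supplied with the update, the amortized update time is $D\cdot\mathrm{poly}(1+V/|\mathcal B|,1/\eta,\lambda,\log N)$.*

Several independent samplers can run on the same stream. In the analysis of each one, the others count as part of the adversary.

**Corollary 3.4.** *Let $\mathcal R$ be a fixed nonempty family of subsets of $\mathcal U$. On an adaptive set stream, one can maintain a positively weighted set $Z$ of previously inserted elements such that, with probability at least $1-\delta$,*
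$$\big||Z\cap A|-|P_t\cap A|\big|\le\varepsilon|P_t|\qquad\text{for all }t\text{ and all }A\in\mathcal R.$$
*The space is $\varepsilon^{-3}(1+\ln|\mathcal R|)\,\mathrm{polylog}(mN/(\varepsilon\delta))$ bits.*

*Proof.* Use the single bucket $\mathcal U$ and $\eta=\varepsilon/4$, with one sampler for each power of two $T\le2m$. If $P_t\neq\emptyset$, report the sample for the least $T\ge|P_t|$, with weights $1/\pi$. Otherwise report the empty set. ∎

## 4 Cells and Their Counts

The results of this section hold for multisets.

### 4.1 A hierarchy of cells

A small ball can meet $2^d$ cells of an ordinary grid. We avoid this by using $d+1$ shifted grids, an idea that appears in [Cha98] and in work on consistent hashing [CJK+22].

**Lemma 4.1.** *For every $a>0$ there is an efficiently computable map $\mathrm{rnd}_a:\mathbb R^d\to\frac a{d+1}\mathbb Z^d$ that moves each point by at most $a/2$ in $\ell_\infty$. A set whose pairwise $\ell_\infty$ distances are less than $a/(d+1)$ has at most $d+1$ images.*

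*Proof.* Consider the grids $a(\mathbb Z^d+\frac i{d+1}\mathbf 1)$ for $0\le i\le d$. Call $i$ *safe* for $x$ if $x$ is within $\ell_\infty$ distance $\frac a2-\frac a{2(d+1)}$ of grid $i$.

In any one coordinate, the midpoints of different grids are at least $a/(d+1)$ apart. So each coordinate makes at most one index unsafe, and a safe index exists. Map $x$ to the nearest point of its first safe grid. Two points that use the same grid but have different images are at distance at least $a/(d+1)$. ∎

Let $\beta=4(d+1)$ and $L=\lceil\log_\beta\Delta\rceil$. For $p\in[\Delta]^d$, define
$$\rho_0(p)=p,\qquad\rho_j(p)=\mathrm{rnd}_{\beta^j}(\rho_{j-1}(p))\quad(1\le j\le L),\qquad\rho_{L+1}(p)=\mathbf 1.$$
A *cell of level $j$* is a class of grid points with the same value of $\rho_j$. That value is its *label*, and we use the same symbol for a cell and its label. Labels are integer vectors, encoded with $b=O(d\log(d\Delta))$ bits. The cells form a tree whose root has level $L+1$. Put
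$$\kappa=k(d+1),\qquad r_j=\beta^{j-1},\qquad\Gamma=2\sqrt d\,\beta^2,\qquad\tau_j=\mathrm{opt}/r_j^z.$$

The *region* of a cell of level $j+1$ is the $\ell_\infty$ ball of radius $\beta^{j+1}$ about its label. It contains the points of the cell and the labels of all its descendants. Its Euclidean diameter is $\Gamma r_j$.

Let $x_j(u)$ be the number of points of $P$ in the cell $u$ of level $j$.

**Lemma 4.2.** *For $0\le j\le L$, we have $\mathrm{tail}_\kappa(x_j)\le\tau_j$.*

*Proof.* Fix optimal centers. At most $\tau_j$ points of $P$ are farther than $r_j$ from all of them. It suffices to show that the grid points within distance $r_j$ of one center $c$ lie in at most $d+1$ cells of level $j$.

For $j=0$ this holds because $r_0<1/2$. For $j\ge1$, such a point satisfies $\|\rho_{j-1}(p)-c\|_\infty<2\beta^{j-1}$. The points $\rho_{j-1}(p)$ thus have pairwise distances less than $\beta^j/(d+1)$, and Lemma 4.1 applies. ∎

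### 4.2 Counting the large cells

Functions $h_1,\dots,h_D:\{0,1\}^b\to[B]$ are *$(K,\theta)$-expanding* if
$$\sum_i|h_i(F)|\ge(1-\theta)D|F|\qquad\text{for every set }F\text{ with }|F|\le K.$$

Let $B$ be the least power of two with $B\ge2eK/\theta$, and let $D=\lceil(b+\lg(2/\delta))/\theta\rceil$. Then independently chosen $K$-wise independent functions are expanding with probability at least $1-\delta$. To see this, expose the $Dj$ values on a set of size $j$ in turn. Each repeats an earlier value of its function with probability at most $K/B$. So more than $\theta Dj$ repeats occur with probability at most $(eK/(\theta B))^{\theta Dj}\le2^{-\theta Dj}$. Now sum over $j$ and over the at most $2^{bj}$ sets of each size.

Expansion does not depend on the input, so the adversary may know these functions. The next lemma adapts sparse recovery by expanders and bit tests [BGI+08]. We need a version that never overestimates.

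**Lemma 4.3.** *Let $\eta\le1/2$ and $\theta=\eta/(8b)$, and let $h_1,\dots,h_D$ be $(3K,\theta)$-expanding. There are $DB(b+1)$ linear counters with the following property. For every nonnegative integer vector $x$ indexed by $\{0,1\}^b$ with $\|x\|_1\le m$, they yield an integer vector $y$ such that $0\le y\le x$ and*
$$\|x-y\|_1\le2\,\mathrm{tail}_K(x),\qquad(x-y)(F)\le2\eta\,\mathrm{tail}_K(x)\quad\text{whenever }|F|\le K.$$

*Proof.* For each class $X=h_i^{-1}(a)$, we count its total mass and, for each bit position, the mass with a one in that position.

We first describe one round of decoding, given the counters of an integer vector $e\ge0$. For each class $X$, let $u$ be its bitwise weighted majority, and compute
$$e(X)-\sum_{u'\in X}e_{u'}\,\mathrm{ham}(u,u'),$$
where $\mathrm{ham}$ is Hamming distance. This number is at most $e_u$. Let $\hat e_u$ be the largest number so obtained for $u$, or zero if none is positive. Then $0\le\hat e\le e$.

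Let $\nu_i(u)$ be the mass of the other strings in the class of $u$ under $h_i$. If $e_u>\nu_i(u)$, then $u$ is the majority of that class and $\hat e_u\ge e_u-b\nu_i(u)$. So in all cases
$$e_u-\hat e_u\le b\min(e_u,\nu_i(u)).\tag{2}$$

Fix $F$ with $|F|\le K$. Let $G_0$ index the $K$ largest entries of $e$, and let $G=F\cup G_0$. Sort $G$ by decreasing mass. In each class that meets $G$, call the first member of $G$ the *leader*. Let $M$ be the total mass of the non-leaders in these classes, summed over all $i$. Then
$$\sum_i\sum_{u\in F}\min(e_u,\nu_i(u))\le2M.$$

By expansion, the first $j$ members of $G$ are non-leaders at most $\theta Dj$ times in total. By partial summation, $G$ contributes at most $\theta D\|e\|_1$ to $M$.

Sort the strings outside $G$ by decreasing mass, and cut them into groups $G_1,G_2,\dots$ of size $K$. By expansion of $G\cup G_l$, at most $3\theta DK$ pairs $(u,i)$ with $u\in G_l$ satisfy $h_i(u)\in h_i(G)$. Each has $e_u\le e(G_{l-1})/K$. These groups therefore contribute at most $3\theta D\|e\|_1$ to $M$. Averaging (2) over $i$ gives
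$$(e-\hat e)(F)\le8b\theta\|e\|_1=\eta\|e\|_1.\tag{3}$$

Now start with $e=x$ and repeatedly replace $e$ by $e-\hat e$, updating a copy of the counters. Taking $F$ to index the $K$ largest entries of $x$, we see that the new norm is at most $\mathrm{tail}_K(x)+\|e\|_1/2$. After $\lfloor\lg m\rfloor+1$ rounds, integrality gives $\|e\|_1\le2\,\mathrm{tail}_K(x)$. Perform one more round, apply (3), and let $y$ be the sum of all the vectors $\hat e$. ∎

The counters and hash functions take $O^*(K\eta^{-2})$ bits when $K=O(\kappa)$. We use polynomials as hash functions. With fast multipoint evaluation, decoding takes $O^*(K\eta^{-O(1)})$ time.

## 5 Coresets for $k$-Median and $k$-Means

As in [FS05, BFL+17, HSYZ18], we count a few cells at each level and sample the points outside them. Our samples contain deleted points, so we take the weights from the counts and use the samples only to distribute those weights.

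### 5.1 The construction

Set
$$K=8\kappa,\qquad\eta=\frac{\varepsilon^z}{(L+1)\Gamma^z}.$$
For each level $0\le j\le L$ we maintain two structures.

1. The counters of Lemma 4.3 for $x_j$, with parameters $K$ and $\eta$.
2. One sampler of Theorem 3.3 for each power of two $T\le2m$. Its buckets are the $DB$ sets $\{p:h_i(\rho_j(p))=a\}$, where $h_1,\dots,h_D$ is a second family that is $(K,1/4)$-expanding and has range $B=O(K)$. Its parameter $V=O^*(k)$ is specified in Section 5.2.

When a coreset is requested, we proceed in four steps.

**Samples.** At level $j$, choose the least $T\in\{0,1,2,4,\dots\}$ for which at most $2\kappa D$ buckets are overfull. A cell is *blocked* if more than half of its $D$ buckets are overfull. A grid point $p$ is *free* if its cell of level $j$ is not blocked. A free point lies in $\deg(p)\ge D/2$ light buckets.

Take the output of the sampler for $T$. For each of its pairs $(X,p)$ with $X$ light and $p$ free, give $p$ a weight of $1/(\pi\deg(p))$. Call the resulting weighted set $\widehat S_j$. If $T=0$, let $\widehat S_j$ be empty.

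**Marked cells.** Compute $y_j$ by Lemma 4.3. Mark the root. Going down the tree, mark a cell $u$ of level $j$ if its parent is marked, $u$ is blocked, and $y_j(u)>0$.

For a marked cell $v$ of level $j+1$, let $S_v$ be the restriction of $\widehat S_j$ to $v$, and let $\sigma_v=S_v/|S_v|$. If $S_v$ is empty, or if $v$ has level $0$, let $\sigma_v$ be a unit weight at the label $v$.

**Weights.** Going up the tree, define for each marked cell $v$ of level $j\le L$
$$n_v=\max\Big(y_j(v),\ \sum_un_u\Big),$$
where $u$ ranges over the marked children of $v$. For the root let $n_v=|P|$. By induction, $y_j(v)\le n_v\le x_j(v)$. Thus $\omega_v=n_v-\sum_un_u$ is nonnegative for every marked cell, including the root.

**Output.** Return $S=\sum_v\omega_v\sigma_v$, omitting points of weight zero.

### 5.2 Proof of correctness

For a marked cell $v$, let $P_v$ be the points of $P$ in $v$ that lie in no marked child of $v$. These sets partition $P$. We compare both $P$ and $S$ with
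$$P'=\sum_v|P_v|\,\sigma_v.$$

We first fix the test functions. Let $\varrho_j=\Gamma r_j$ and $A_j=3\varrho_j^z/\varepsilon^{z-1}$. Given a set $C$ of at most $k$ centers, call a cell $v$ of level $j+1$ *near* if its label satisfies $\mathbf d(v,C)<\varrho_j/\varepsilon$, and *far* otherwise. For a collection $\mathcal V$ of at most $K$ near cells of this level, define
$$\phi_{C,\mathcal V}(p)=\frac{\mathbf d(p,C)^z-\mathbf d(v,C)^z}{A_j}\qquad\text{for }p\in v\in\mathcal V,$$
and let it be zero elsewhere. By the triangle inequality, $|\phi_{C,\mathcal V}|\le1$.

Only centers within distance $3\varrho_j/\varepsilon$ of a label affect this function. Rounding them to a grid whose spacing is inverse polynomial in $d\Delta/\varepsilon$ changes its values by at most $\eta$. Let $\Phi_j$ consist of two kinds of functions:

- these rounded functions, clipped to $[-1,1]$;
- all functions that equal $+1$ or $-1$ on each of at most $K$ cells of level $j+1$, and vanish elsewhere.

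Then $\ln|\Phi_j|=O^*(k)$.

Any $\phi\in\Phi_j$, together with any choice of which buckets are light, defines a function $g$. It equals $D\phi(p)/(2\deg(p))$ on pairs $(X,p)$ with $X$ light and $p$ free, and zero on other pairs. These functions form the family $\mathcal G$. It does not depend on the stream, and we may take $V=DB+\ln|\Phi_j|$.

Divide $\delta$ among all the hash families and samplers. From now on, assume that all families are expanding and all samplers satisfy (1). The constants in $O(\cdot)$ below are absolute.

**Lemma 5.1.** *Fewer than $K$ cells of level $j$ are blocked. Moreover, with sums over the marked cells $v$ of level $j+1$,*
$$\sum_v\big||S_v|-|P_v|\big|=O(\eta\tau_j)\qquad\text{and}\qquad\Big|\sum_v\big(S_v(\phi)-P_v(\phi)\big)\Big|=O(\eta\tau_j)$$
*for every $\phi=\phi_{C,\mathcal V}$ such that $\mathcal V$ consists of marked cells.*

*Proof.* A set $F$ of $K$ blocked cells would have $\sum_i|h_i(F)|<2\kappa D+KD/2=\frac34KD$. This contradicts expansion. In particular, each level has at most $K$ marked cells.

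Next we bound $T$. By Lemma 4.2, a threshold $T'$ leaves at most $\kappa+\tau_j/(T'+1)$ overfull buckets for each $h_i$. So $T'$ is acceptable whenever $T'+1\ge\tau_j/\kappa$. By minimality, $T\le2\tau_j/\kappa$, and hence $BT=O(\tau_j)$.

Let $P^{\mathrm{free}}$ be the set of free points of $P$. Counting incidences with light buckets gives $|P^{\mathrm{free}}|\le2BT=O(\tau_j)$. Multiplying (1) by $2/D$ gives
$$|\widehat S_j(\phi)-P^{\mathrm{free}}(\phi)|\le4\eta BT=O(\eta\tau_j)\qquad\text{for all }\phi\in\Phi_j.$$
This also holds for $T=0$, when both sets are empty.

The set $P_v$ consists of the free points of $P$ in $v$, and the points in blocked children $u$ of $v$ with $y_j(u)=0$. Apply Lemma 4.3 to the set of blocked cells. It shows that there are at most $2\eta\tau_j$ points of the second kind over all $v$. So $\sum_v|P_v|=O(\tau_j)$, and the second claimed bound holds for every $\phi\in\Phi_j$ that vanishes outside the marked cells.

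Taking $\phi$ to be the sign of $|S_v|-|P_v|$ on each $v$ proves the first bound. It follows that $\sum_v|S_v|=O(\tau_j)$ as well. Replacing $\phi_{C,\mathcal V}$ by its rounded version therefore changes the second sum by $O(\eta\tau_j)$. ∎

**Lemma 5.2.** *For every set $C$ of at most $k$ centers, $|\mathrm{price}_C(P')-\mathrm{price}_C(P)|=O(\varepsilon)\,\mathrm{price}_C(P)$.*

*Proof.* The sets $P_v$ and $|P_v|\sigma_v$ have the same total weight, and they coincide when $v$ has level $0$.

If $v$ is far, every point in its region is at distance $(1\pm\varepsilon)\mathbf d(v,C)$ from $C$. So $v$ contributes an error of $O(\varepsilon)\,\mathrm{price}_C(P_v)$.

Now let $\mathcal V$ be the near marked cells of level $j+1$, and let $\phi=\phi_{C,\mathcal V}$. Since the total weights agree, their joint error is
$$A_j\sum_{v\in\mathcal V}\big(|P_v|\,\sigma_v(\phi)-P_v(\phi)\big),$$
where $\sigma_v(\phi)$ is read as zero if $S_v$ is empty. Replacing $|P_v|\sigma_v(\phi)$ by $S_v(\phi)$ changes a term by at most $\big||P_v|-|S_v|\big|$. By Lemma 5.1, the absolute value of the joint error is
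$$O(A_j\eta\tau_j)=O(\eta\Gamma^z\varepsilon^{1-z}\,\mathrm{opt})=O\Big(\frac{\varepsilon\,\mathrm{opt}}{L+1}\Big).$$
Sum over the levels, and use $\mathrm{opt}\le\mathrm{price}_C(P)$. ∎

**Lemma 5.3.** *For every $C$, we have $|\mathrm{price}_C(S)^{1/z}-\mathrm{price}_C(P')^{1/z}|\le2\varepsilon\,\mathrm{opt}^{1/z}$.*

*Proof.* For a marked cell $v$, let $\mathrm{def}(v)=|P\cap v|-n_v\ge0$. This is zero at the root. By Lemmas 4.3 and 5.1, its sum over the marked cells of level $j$ is at most $2\eta\tau_j$. With $u$ ranging over the marked children of $v$,
$$|P_v|+\sum_u\mathrm{def}(u)=\omega_v+\mathrm{def}(v).$$

We use this identity to transport $P'$ onto $S$, working upward. The cell $v$ holds its own weight $|P_v|\sigma_v$, and receives unassigned weight $\mathrm{def}(u)$ from each marked child $u$. It leaves $\min(|P_v|,\omega_v)\,\sigma_v$ in place and fills the rest of $\omega_v\sigma_v$ from the weight it received. It passes the remaining weight $\mathrm{def}(v)$ to its parent.

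The cells of level $j+1$ move a total weight of at most $2\eta\tau_j$. Each move starts and ends in the region of the cell that makes it. So the weighted sum of the $z$-th powers of the distances moved is at most
$$\sum_{j=0}^L2\eta\tau_j(\Gamma r_j)^z=2\varepsilon^z\,\mathrm{opt}.$$
Since $\mathbf d(\cdot,C)$ is $1$-Lipschitz, Minkowski's inequality proves the claim. ∎

By Lemmas 5.2 and 5.3, $S$ is a $(k,O(\varepsilon))$-coreset, and we rescale $\varepsilon$ by a constant.

It remains to account for space and time. We have $1/\eta=O^*(\varepsilon^{-z})$, $V+DB=O^*(k)$ and $V/(DB)=O^*(1)$. Theorem 3.3 then gives space $O^*(k\varepsilon^{-3z})$, which dominates the space of the counters.

The only slow part of an update is evaluating the expanding functions, which are polynomials of degree $O(K)$. We buffer $K$ updates, hash them together by fast multipoint evaluation, and process them in order. The buffer is also flushed whenever a coreset is requested, so it does not change the output.

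**Theorem 5.4 (Coresets under adaptive deletions).** *Consider an adaptive set stream of at most $m$ updates in $[\Delta]^d$. There is a randomized algorithm that, with probability at least $1-\delta$, answers every request with a $(k,\varepsilon)$-coreset of the current set. The coreset has positive weights, and consists of previously inserted points and cell labels. The costs are:*

- *Space: $O^*(k\varepsilon^{-3})$ bits for $k$-median, and $O^*(k\varepsilon^{-6})$ bits for $k$-means.*
- *Amortized update time: $O^*(\varepsilon^{-O(1)})$.*
- *Time to initialize, or to produce a coreset: $O^*(k\varepsilon^{-O(1)})$.*

Any computation on the output that uses fresh coins could be performed by the adversary itself. So we may safely shrink the coreset by any static construction. We may also run any $\gamma$-approximation algorithm for weighted clustering on it and publish the centers, which are $\gamma(1+O(\varepsilon))$-approximate for $P$.

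## 6 Signed Coresets for $k$-Median

With negative weights, deletions can be recorded directly and no spare samples are needed. In this section $z=1$ and the stream may be a multiset stream. Subtracting a deterministic estimate of the large coordinates is also used in [WZ24], and trees of sketches opened in mid-stream are used in [GLW+26].

**The construction.** Let $H=\lfloor\lg m\rfloor+1$ and $\eta=\varepsilon/(H(L+1)\Gamma)$. Fix a level $j$. After each update, compute $y$ by Lemma 4.3 with parameters $\kappa$ and $1/2$. Let $e_t=x_j-y\ge0$ be the residual at time $t$. Its norm $\|e_t\|_1=|P_t|-\|y\|_1$ is known exactly, and is at most $2\tau_j$.

Say that time $t$ has *class* $i$ if $2^{i-1}<\|e_t\|_1\le2^i$. Fix a class $i$, let $t_1<t_2<\cdots$ be its times, and put $t_0=0$.

For every dyadic interval $(a,a']$ of indices, of length at most $m$, open a fresh sketch of Lemma A.2 at time $t_a$, with $\Lambda=2^{i+1}$. Feed it the current $y$ and all subsequent updates to $x_j$. At time $t_{a'}$, subtract the current $y$ and decode. The sketched vector is $e_{t_{a'}}-e_{t_a}$. Its norm is at most $\Lambda$, however large the residual was in between. For each class and each interval length, we store one open sketch and the latest estimate.

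At time $t_a$, let $\hat x_j$ be $y$ plus the estimates for the at most $H$ intervals in the binary decomposition of $(0,a]$. At a time when $e_t=0$, let $\hat x_j=y$. Writing $[u]$ for a unit weight at the label $u$, we output
$$S=|P|\,[\mathbf 1]+\sum_{j=0}^L\sum_u\hat x_j(u)\,\big([u]-[\mathrm{parent}(u)]\big).$$
With $x_j$ in place of $\hat x_j$, this sum would telescope to $P$.

**Proof of correctness.** No output depends on the coins of a sketch before it is decoded. The sketched vector is therefore independent of those coins, and Lemma A.2 applies. Each level decodes at most $2m$ sketches, and we take a union bound. For any fixed family $\mathcal G_j$ of $\exp(O^*(k))$ functions bounded by one, we obtain at all times
$$|\langle\hat x_j-x_j,g\rangle|\le8H\eta\tau_j\quad(g\in\mathcal G_j),\qquad\|\hat x_j-x_j\|_1\le A\tau_j,$$
where $A=O^*(1)$. For a set of centers $C$, define
$$g_{j,C}(u)=\frac{\mathbf d(u,C)-\mathbf d(\mathrm{parent}(u),C)}{\Gamma r_j}\in[-1,1].$$
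Then
$$\mathrm{price}_C(S)-\mathrm{price}_C(P)=\sum_j\Gamma r_j\langle\hat x_j-x_j,g_{j,C}\rangle.$$

Let $W=2A(L+1)\Gamma\sqrt d\,\beta^{L+1}/\varepsilon$, taking $A\ge1$. All labels are within distance $W/2$ of $\mathbf 1$. There are two cases.

If no center is within distance $W$ of $\mathbf 1$, then $\mathrm{price}_C(P)\ge|P|W/2$. The error is at most $A(L+1)\Gamma\,\mathrm{opt}$. Since $\mathrm{opt}\le|P|\sqrt d\,\Delta$, this is at most $\varepsilon\,\mathrm{price}_C(P)$.

Otherwise, centers farther than $3W$ from $\mathbf 1$ serve no label and can be dropped. Round the others to a grid fine enough that each $g_{j,C}$ changes by at most $\eta/A$. Let $\mathcal G_j$ be the family of all such rounded functions; it has $\exp(O^*(k))$ members. The error is at most $\sum_j\Gamma r_j\cdot9H\eta\tau_j=9\varepsilon\,\mathrm{opt}$. Rescaling $\varepsilon$ gives the following.

**Theorem 6.1.** *On an adaptive multiset stream of at most $m$ updates in $[\Delta]^d$, one can maintain a signed $(k,\varepsilon)$-coreset for $k$-median that is correct at all times with probability at least $1-\delta$. The space is $O^*(k\varepsilon^{-2})$ bits, and the update time is polynomial in this bound.*

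## 7 A Lower Bound for Deterministic Algorithms

We build two streams that end in the same memory state but have different prices. The point set encodes a DNF formula, as in the approximate-rank bound of Jayaram *et al.* [JLMW26] for maximum inner products. The second-moment calculation follows Sherstov's pattern matrix method [She11]. We argue directly about memory states, because the reduction to linear sketches in [LNW14] needs very long streams.

We use two published facts.

- **[NS94]** Approximating the OR of $n$ bits to within $1/3$ needs degree at least $\sqrt{n/6}$. By linear programming duality, for $n=6s^2$ there is a function $\psi:\{0,1\}^n\to\mathbb R$ with $\sum|\psi|=1$ and $\psi(0)>1/3$ that is orthogonal to all polynomials of degree less than $s$.
- **[RV13, Corollary 2.4]** Let $X$ be uniform in $\{0,1\}^N$, let $\Pi$ be an orthogonal projection of rank $r$, and let $y$ be any vector. Then $\Pr[\|\Pi X-y\|_2<\sqrt r/4]\le2e^{-cr}$ for an absolute constant $c>0$.

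### 7.1 The points and the centers

For an integer $s$, put $n=6s^2$, $t=\lceil\lg4n\rceil$ and $\gamma=1/(2\sqrt{st})$. Take the largest $s$ for which $\gamma\ge18\varepsilon$. For small $\varepsilon$ we have $t<s$ and $s/t=\Theta(1/(\varepsilon\lg(1/\varepsilon))^2)$.

There are $t$-element sets $E_1,\dots,E_n\subset[s]$ such that any $s$ of them cover more than $s/2$ elements. Indeed, choose them independently at random. A fixed set of size $\lfloor s/2\rfloor$ contains $s$ of them with probability at most $(n2^{-t})^s\le4^{-s}$, and there are at most $2^s$ such sets.

Let $U=\lfloor((k-1)/n)^{1/t}\rfloor$, $N=U^s$ and $d=sU+1$. Name the unit vectors $\mathbf e_0$ and $\mathbf e_{j,u}$, for $j\in[s]$ and $u\in[U]$. The $N$ points are
$$p_a=\sum_j\mathbf e_{j,a_j},\qquad a\in[U]^s.$$

Choose independent uniformly random functions $y_i:[U]^{E_i}\to\{0,1\}$. Let $C$ consist of $\sqrt s\,\mathbf e_0$ and all the points $\sqrt{s/t}\sum_{j\in E_i}\mathbf e_{j,u_j}$ for which $y_i(u)=1$. Then $C$ has at most $k$ points. Put
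$$Y(a)=\big(y_i(a|_{E_i})\big)_{i\le n},\qquad f(a)=\big(\mathbf d(p_a,C)/\sqrt{2s}\big)^z,\qquad v(a)=2^n\psi(Y(a)).$$

A center that agrees with $a$ in $\ell$ places has squared distance $2s-2\ell\sqrt{s/t}$ from $p_a$. Hence $0\le f\le1$. Also $f(a)$ equals $f_0=(1-\sqrt{t/s})^{z/2}$ when $Y(a)\ne0$, and $f(a)\ge f_0+\gamma$ when $Y(a)=0$. Since each $Y(a)$ is uniform,
$$\mathbb E\|v\|_1=N,\qquad\mathbb E\langle v,f-f_0\mathbf 1\rangle\ge\gamma N/3\ge6\varepsilon N.\tag{4}$$

Expand $2^n\psi$ in the parity basis. Its coefficients $c_I$ satisfy $|c_I|\le1$, and vanish for $|I|<s$. The expectation $\mathbb E[v(a)v(a')]$ is the sum of $c_I^2$ over those $I$ for which $a$ and $a'$ agree on $\bigcup_{i\in I}E_i$. So the symmetric nonnegative matrix $\mathbb E[vv^{\mathsf T}]$ has row sums, and hence norm, at most $2^nNU^{-s/2}$. By Cauchy–Schwarz, every fixed orthogonal projection $\Pi$ satisfies
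$$\mathbb E\|\Pi v\|_1\le\varepsilon N\qquad\text{if }\ \mathrm{rank}\,\Pi\le\varepsilon^22^{-n}U^{s/2}.\tag{5}$$

### 7.2 Two streams with the same state

Suppose that a deterministic algorithm has at most $2^M$ states, with $M\ge1$. Put $\zeta=1/(64\cdot2^nN)$ and $J=\lceil(\varepsilon\zeta)^{-2}\rceil$. The stream begins with $J$ rounds, each of which inserts a subset of the $N$ points in a fixed order.

Choose the most popular next state in each round. This gives sets $\mathcal A_1,\dots,\mathcal A_J\subset\{0,1\}^N$, each of density at least $2^{-M}$, such that all sequences in $\mathcal A_1\times\dots\times\mathcal A_J$ end in the same state. Let $\bar x_i$ and $\Sigma_i$ be the mean and covariance of the uniform distribution on $\mathcal A_i$. Let $\Sigma$ be the average of the $\Sigma_i$.

Let $\Pi_0$ project onto the eigenvectors of $\Sigma$ with eigenvalue less than $1/64$, and let $r$ be its rank. If $r>0$, then $\mathrm{tr}(\Pi_0\Sigma_i)<r/64$ for some $i$. By Markov's inequality, at least three quarters of $\mathcal A_i$ satisfy $\|\Pi_0(x-\bar x_i)\|_2<\sqrt r/4$. Hence $\frac342^{-M}\le2e^{-cr}$, and $r=O(M)$.

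Let $\Pi$ project onto the span of these eigenvectors and $\mathbf 1$. Suppose that $r+1\le\varepsilon^22^{-n}U^{s/2}$. The vector $v'=v-\Pi v$ is orthogonal to $\mathbf 1$. By (4) and (5), we can fix the functions $y_i$ so that
$$\langle v',f\rangle-\varepsilon\|v'\|_1\ge6\varepsilon N-\varepsilon N-\varepsilon(1+\varepsilon)N\ge3\varepsilon N.$$

We have $\Pi_0v'=0$ and $\|v'\|_2\le2^n\sqrt N$. So there is a vector $\theta$ with $\Sigma\theta=\zeta v'$ and $\|\theta\|_2\le1/\sqrt N$. Multiplying the uniform distribution on $\mathcal A_i$ by $1+\langle\theta,x-\bar x_i\rangle\ge0$ gives a probability distribution on $\mathcal A_i$ with mean $\bar x_i+\Sigma_i\theta$.

Draw $X_i'$ from this distribution and $X_i$ uniformly from $\mathcal A_i$, all independently. The vector $w=\sum_i(X_i'-X_i)$ has mean $J\zeta v'$, and each of its coordinates has variance at most $J$. So some outcome satisfies $\|w-J\zeta v'\|_1\le N\sqrt J$. For this outcome,
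$$\langle w,f\rangle-\varepsilon\|w\|_1\ge3\varepsilon\zeta JN-2N\sqrt J>0.$$

The streams $(X_i')$ and $(X_i)$ reach the same state. Append to both the deletion of the coordinatewise minimum of $\sum_iX_i'$ and $\sum_iX_i$. The multisets that remain are the positive and negative parts of $w$, and the algorithm returns the same coreset for both. This forces $\langle w,f\rangle\le\varepsilon\langle|w|,f\rangle\le\varepsilon\|w\|_1$, a contradiction.

Therefore $M=\Omega(\varepsilon^22^{-n}U^{s/2})$. For fixed $\varepsilon$, this is $\Omega(k^{s/(2t)})$. The streams have length at most $2JN$.

**Theorem 7.1.** *There is a constant $c>0$ with the following property. For every sufficiently small $\varepsilon$ and every $k\ge k_0(\varepsilon)$, there are $d\le k$ and $m\le k^{O(1/\varepsilon^2)}$ such that any deterministic algorithm computing a $(k,\varepsilon)$-coreset of every multiset stream of at most $m$ updates in $\{0,1\}^d$ needs*
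$$k^{\,c/(\varepsilon\lg(1/\varepsilon))^2}$$
*bits. This holds for $k$-median and for $k$-means, even if the coreset may be signed.*

For the same parameters, Theorem 6.1 uses $(k/\varepsilon)^{O(1)}$ bits for $k$-median.

## 8 Conclusions

Coresets can be maintained under deletions, in space nearly linear in $k$, without assuming low dimension or an oblivious stream. What must be dropped is the requirement that the coreset lie in the current input. Several questions remain.

1. Can positive weights and polynomial time be achieved in $O^*(k\varepsilon^{-2})$ space? The spare lists cost a factor of $1/\eta$, and for $k$-means we take $\eta$ proportional to $\varepsilon^2$.
2. Does Theorem 5.4 extend to multiset streams? Does Theorem 7.1 extend to set streams?
3. We made no attempt to optimize the polynomial in $d$. Can it be made nearly linear?

## References

- [BFL+17] V. Braverman, G. Frahling, H. Lang, C. Sohler, L. F. Yang. Clustering high dimensional dynamic data streams. *ICML*, 2017.
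- [BGI+08] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.
- [BHM+21] V. Braverman, A. Hassidim, Y. Matias, M. Schain, S. Silwal, S. Zhou. Adversarial robustness of streaming algorithms through importance sampling. *NeurIPS*, 2021.
- [BJWY22] O. Ben-Eliezer, R. Jayaram, D. P. Woodruff, E. Yogev. A framework for adversarially robust streaming algorithms. *J. ACM*, 2022.
- [BO13] V. Braverman, R. Ostrovsky. Generalizing the layering method of Indyk and Woodruff: recursive sketches for frequency-based vectors on streams. *APPROX*, 2013.
- [BS80] J. L. Bentley, J. B. Saxe. Decomposable searching problems I. *J. Algorithms*, 1980.
- [BY20] O. Ben-Eliezer, E. Yogev. The adversarial robustness of sampling. *PODS*, 2020.
- [Cha98] T. M. Chan. Approximate nearest neighbor queries revisited. *Discrete Comput. Geom.*, 1998.
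- [Che09] K. Chen. On coresets for $k$-median and $k$-means clustering in metric and Euclidean spaces and their applications. *SIAM J. Comput.*, 2009.
- [CJK+22] A. Czumaj, S. H.-C. Jiang, R. Krauthgamer, P. Veselý, M. Yang. Streaming facility location in high dimension via geometric hashing. *FOCS*, 2022.
- [CM05] G. Cormode, S. Muthukrishnan. What's new: finding significant differences in network data streams. *IEEE/ACM Trans. Netw.*, 2005.
- [FL11] D. Feldman, M. Langberg. A unified framework for approximating and clustering data. *STOC*, 2011.
- [FS05] G. Frahling, C. Sohler. Coresets in dynamic geometric data streams. *STOC*, 2005.
- [GJK+26] C. Guo, S. H.-C. Jiang, R. Krauthgamer, D. P. Woodruff, S. Xie, S. Zhou. Adversarially robust streaming algorithms for $(k,z)$-clustering. arXiv:2611.07678.
- [GLW+26] E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu, S. Zhou. Adversarial robustness on insertion-deletion streams. arXiv:2602.20854.
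- [HM04] S. Har-Peled, S. Mazumdar. Coresets for $k$-means and $k$-median clustering and their applications. *STOC*, 2004; arXiv:1810.12826.
- [HSYZ18] W. Hu, Z. Song, L. F. Yang, P. Zhong. Nearly optimal dynamic $k$-means clustering for high-dimensional data. arXiv:1802.00459.
- [Ind04] P. Indyk. Algorithms for dynamic geometric problems over data streams. *STOC*, 2004.
- [JLMW26] R. Jayaram, H. Lin, V. Mirrokni, D. P. Woodruff. Near-optimal dimension lower bounds for single-vector embeddings of maximum inner product similarity. arXiv:2607.20393.
- [LNNT16] K. G. Larsen, J. Nelson, H. L. Nguyen, M. Thorup. Heavy hitters via cluster-preserving clustering. *FOCS*, 2016.
- [LNW14] Y. Li, H. L. Nguyen, D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. *STOC*, 2014.
- [NS94] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.
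- [RV13] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 2013.
- [She11] A. A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 2011.
- [WZ24] D. P. Woodruff, S. Zhou. Adversarially robust dense-sparse tradeoffs via heavy-hitters. *NeurIPS*, 2024.

## A Two Tools for a Fixed Input

The first tool is a standard consequence of truncated inclusion–exclusion.

**Lemma A.1.** *Consider $n$ coins of bias $\pi$ that are $q$-wise independent, where $q\ge\max(1,4en\pi)$. Their joint distribution is within total variation distance $2^{-q}$ of fully independent coins. The probability of at least $q$ heads is at most $2^{-q}$.*

*Proof.* We may assume $n\ge q$. Fix a set of $j<q$ coins, and expand by inclusion–exclusion the probability that exactly these are heads. Stop just before the terms involving $q$ coins. The retained terms are the same under both distributions. By the Bonferroni inequalities, the two remainders have the same sign and size at most $\binom{n-j}{q-j}\pi^q$.

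Summed over all such sets, the differences total at most $(2^q-1)\binom nq\pi^q$. Under either distribution, at least $q$ heads occur with probability at most $\binom nq\pi^q\le(en\pi/q)^q\le4^{-q}$. Both claims follow. ∎

The second tool uses $\ell_1$ heavy hitters [CM05, LNNT16], in the following form. There is a randomized linear sketch with $s\cdot\mathrm{poly}(b,\log(s/\delta))$ counters and seed bits. For a fixed integer vector $v$ indexed by $\{0,1\}^b$, with probability at least $1-\delta$, it returns in polynomial time an $O(s)$-sparse integer vector $\tilde v$ with $\|\tilde v-v\|_\infty\le\|v\|_1/s$. We apply it recursively, in the spirit of [BO13].

**Lemma A.2.** *Let $\mathcal G$ be a family of at most $e^V$ functions $\{0,1\}^b\to[-1,1]$, with $V\ge1$. Let $\Lambda\ge1$, $0<\eta\le1$ and $J=\lceil\lg(3\Lambda/\delta)\rceil$. There is a randomized linear sketch with $V\eta^{-2}\,\mathrm{poly}(b,J,\log(V/\eta))$ counters and seed bits that has the following property. For every fixed integer vector $w$ with $\|w\|_1\le\Lambda$, with probability at least $1-\delta$, it returns in polynomial time a vector $\hat w$, with at most as many nonzero entries, such that*
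$$\|\hat w\|_1\le4J\Lambda\qquad\text{and}\qquad|\langle\hat w-w,g\rangle|\le\eta\Lambda\quad\text{for all }g\in\mathcal G.$$

*Proof.* Let $q$ be the least even integer with $q\ge V+\ln(6J/\delta)$. Put $s=\lceil100qJ^2/\eta^2\rceil$ and $\theta=2\Lambda/s$. For $0\le\ell<J$, independently choose a $q$-wise independent vector $\xi_\ell$ of unbiased signs, and a heavy hitters sketch with failure probability $\delta/(3J)$. Products of vectors below are coordinatewise.

Set $v_0=w$. Given $v_\ell$, decode sketch $\ell$ on it, and let $a_\ell$ keep the entries of $\tilde v_\ell$ of absolute value at least $2\theta$. Define
$$e_\ell=v_\ell-a_\ell,\qquad v_{\ell+1}=(1+\xi_\ell)\,e_\ell,\qquad\hat w=\sum_\ell a_\ell.$$
The vector $v_\ell$ differs from $w\prod_{i<\ell}(1+\xi_i)$ by a sparse vector known from the earlier steps. So it suffices to sketch this product during the stream. Sketch $\ell$ is independent of $v_\ell$, and $\xi_\ell$ is independent of $e_\ell$.

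Suppose that $\|v_\ell\|_1\le2\Lambda$ and sketch $\ell$ succeeds. Then $|e_\ell|\le\min(|v_\ell|,3\theta)$ in each coordinate. Hence $\|a_\ell\|_1\le4\Lambda$ and $\|e_\ell\|_2^2\le12\Lambda^2/s$.

The $q$-th moment form of Khintchine's inequality gives $\Pr[|\langle\xi_\ell,c\rangle|>e\sqrt q\,\|c\|_2]\le e^{-q}$ for any fixed vector $c$. Apply this to $c=ge_\ell$ for each $g\in\mathcal G$, and to $c=|e_\ell|$. Except with probability $\delta/(3J)$,
$$|\langle\xi_\ell e_\ell,g\rangle|\le\eta\Lambda/J\quad(g\in\mathcal G),\qquad\|v_{\ell+1}\|_1\le\|v_\ell\|_1+\eta\Lambda/J.$$
By induction, $\|v_\ell\|_1\le2\Lambda$ at every step.

The support of each $v_\ell$ lies in that of $w$, which has at most $\Lambda$ elements. Each element survives all $J$ sign vectors with probability $2^{-J}$. So $v_J=0$ except with probability $\delta/3$. Telescoping then gives $\hat w-w=\sum_\ell\xi_\ell e_\ell$, and the lemma follows. ∎
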